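# Nonuniversal Scaling Laws at the Edge of Chaos in Finite-Channel Convolutional Networks with Tied Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study signal propagation in convolutional networks with Gaussian filters and a fixed, finite number of channels, on images of unbounded size. Weight sharing forces $\nu_\|\ge2$ in any nontrivial scaling collapse of the ensemble-averaged order parameter. This excludes, as an asymptotic law, the directed percolation scaling suggested by simulations. For tanh networks with one bias per channel (tied biases) and odd filter width at least 3, we determine the phase boundary exactly in every dimension. The order parameter here is the mean-square distance between two signals, maximized over inputs. In one dimension with at least two channels, we also determine its critical exponents for filter widths 3 and 5. Width 3 gives $\beta=1$ and $\nu_\|=2$. Width 5 gives explicit exponents which, for every sufficiently large number of channels, vary continuously along the phase boundary; on part of that boundary the transition is discontinuous.

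## I. INTRODUCTION

A randomly initialized deep network either forgets the difference between two inputs or sustains it. At infinite width these behaviors are separated by a curve in the plane of hyperparameters, the edge of chaos, on which the correlation depth diverges [1,2]. The same curve governs convolutional networks with infinitely many channels [3].

Tamai *et al.* [4] treated this as an absorbing phase transition, with depth as time, and asked for its universality class. For convolutional networks with finitely many channels they found numerical scaling collapses with the exponents of directed percolation (DP), including $\nu_\|\approx1.73$ in one dimension and $\nu_\|\approx1.29$ in two. They attributed this to local noise generated by the finite number of channels.

The available theory does not reach this case. For multilayer perceptrons there are diffusion limits at large width [5], and the finite-width shift of the edge of chaos has been computed by treating the logarithmic distance as a random walk [6]. Rigorous links between synchronization and Lyapunov exponents are known for finite-dimensional random systems [7,8], while the exponents of spatially extended ones have mainly been studied numerically [9]. To our knowledge, neither the phase boundary nor a critical exponent has been derived for a finite-channel convolutional network on an unbounded image.

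Our starting point is that all pixels use the same filter, so its randomness is not averaged out by a large image. It is temporal disorder, which Kinzel [10] argued to be relevant when $\nu_\|<2$, and which Vojta and Hoyos [11] studied by random-walk and renormalization arguments.

After fixing the setup (Sect. II), we prove $\nu_\|\ge2$ for any activation and either convention for the biases (Sect. III). We then turn to tanh networks with tied biases, using an order parameter maximized over inputs. We locate the transition for odd filter widths (Sects. IV A and IV B), and obtain the exponents in one dimension for widths 3 and 5 and at least two channels (Sect. IV C). Section V discusses what remains open. The longer proofs are in the Appendices.

## II. PRELIMINARIES

Fix the number of channels $c\ge1$, the dimension $d\ge1$ and an odd filter width $k\ge3$. Put $\mathcal K=\{-\frac{k-1}2,\dots,\frac{k-1}2\}^d$. The feature maps $f^{(l)}:\mathbb Z^d\to\mathbb R^c$ obey

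$$
z^{(l)}(x)=\sum_{j\in\mathcal K}A_j^{(l)}f^{(l-1)}(x+j)+\sigma_b b^{(l)}(x),\qquad f^{(l)}=h(z^{(l)}).\tag{1}
$$

The $c\times c$ matrices $A_j^{(l)}$ have independent $\mathcal N(0,\sigma_w^2/ck^d)$ entries. The biases are standard Gaussian vectors, independent of the filters and across layers. They are *tied* if $b^{(l)}(x)$ does not depend on $x$, as in Ref. [3] and in the usual convolutional layer. They are *untied* if they are independent across pixels, which is how we read Ref. [4]. We write $\sigma=(\sigma_w,\sigma_b)\in(0,\infty)^2$. An image of side $n$ with circular padding is an $n$-periodic input.

**Except in Sect. III, $h=\tanh$ and the biases are tied.** Inputs take values in $[-1,1]^c$. The analogue of starting from a fully active state is to maximize over pairs of inputs:

$$
\rho^{(l)}=\sup_{f_1^{(0)},f_2^{(0)}}\mathbb E\,\frac{|f_1^{(l)}(0)-f_2^{(l)}(0)|^2}{4c}.\tag{2}
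$$

Let $\bar\rho^{(l)}\ge\rho^{(l)}$ be the same quantity with the supremum inside the expectation. Conditioning on the first layer shows that both are nonincreasing in $l$. Set

$$
\rho^*=\lim_{l\to\infty}\rho^{(l)},\qquad \xi_\|^{-1}=-\limsup_{l\to\infty}l^{-1}\log\rho^{(l)}.\tag{3}
$$

We prove upper bounds for $\bar\rho$ and lower bounds using $k$-periodic inputs. Theorems 2 and 3 therefore hold for both $\rho$ and $\bar\rho$, on $\mathbb Z^d$ and on every image whose side is divisible by $k$.

We write $|\cdot|$ for Euclidean and matrix operator norms, and $\|\cdot\|$ for the supremum norm over pixels and its operator norm. The first $t$ layers generate the $\sigma$-field $\mathcal F_t$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $c,k,d$ and on fixed exponents, and are locally uniform in $\sigma$. A variable $X$ has *exponential tails* if $\mathbb Ee^{|X|/C}\le C$. An event has *overwhelming probability in $T$* if it fails with probability $O(T^{-N})$ for every $N$.

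## III. WEIGHT SHARING AS TEMPORAL DISORDER

The first $l$ layers contain $c^2k^dl$ weights, whatever the size of the image. They cannot resolve a change of $\sigma_w$ much smaller than $l^{-1/2}$. This is the idea behind the bound of Chayes, Chayes, Fisher and Spencer [12]. We need a multiplicative form, because the order parameter can be small.

**Theorem 1.** *Take any activation and either kind of bias, and fix $\sigma_b$. Let $O_l\in[0,1]$ be any observable of the signals in the first $l$ layers. The inputs, which are independent of the network, and the image size may depend on $l$. Suppose that for some $\nu_\|>0$ and every real $s$,*

$$
l^{\beta/\nu_\|}\,\mathbb E_{\sigma_{w;c}+sl^{-1/\nu_\|}}O_l\longrightarrow\mathcal G(s),
$$

*where $0<\mathcal G(0)<\infty$ and $\mathcal G$ is not constant. Then $\nu_\|\ge2$.*

*Proof.* Let $u=\sigma_w'^2/\sigma_w^2-1$, $P\ge2$ and $P|u|\le1/2$. For one filter entry, the $P$-th moment of the likelihood ratio is

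$$
(1+u)^{-(P-1)/2}\bigl(1-(P-1)u\bigr)^{-1/2}\le e^{P^2u^2/2}.
$$

Hölder's inequality gives

$$
\mathbb E_{\sigma_w'}O_l\le(\mathbb E_{\sigma_w}O_l)^{1-1/P}\exp(c^2k^dlPu^2/2).\tag{4}
$$

Suppose $\nu_\|<2$ and fix $s\ne0$. Compare $\sigma_{w;c}$ with $\sigma_{w;c}+sl^{-1/\nu_\|}$, taking $P=|u|^{-1}\sqrt{(\log l)/l}$. Then $P|u|$, $lPu^2$ and $(\log l)/P$ all tend to zero. Since $\mathbb E_{\sigma_{w;c}}O_l\ge l^{-C}$, applying (4) in both directions shows that the ratio of the two expectations tends to 1. Thus $\mathcal G(s)=\mathcal G(0)$ for all $s$, a contradiction. ∎

Half the Pearson order parameter of Ref. [4] is an admissible $O_l$. The DP collapses observed there consequently cannot persist as the depth grows.

With tied biases the same calculation allows $\sigma_b$ to vary as well. Taking $P=2$ gives, for nearby $\sigma$ and $\sigma'$,

$$
\mathbb E_{\sigma'}O_l\le(\mathbb E_\sigma O_l)^{1/2}e^{Cl|\sigma-\sigma'|^2}.\tag{5}
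$$

## IV. THE ORDER-TO-CHAOS TRANSITION FOR TIED BIASES

### A. Spatially uniform signals

A uniform input produces uniform signals $\bar f^{(t)}=h(\bar z^{(t)})$, which evolve as in a multilayer perceptron of width $c$. Given $\mathcal F_t$, the next preactivation has independent Gaussian entries of variance $q_t=\sigma_b^2+\sigma_w^2|\bar f^{(t)}|^2/c$. Thus $q_t$ is a Markov chain on $[\sigma_b^2,\sigma_b^2+\sigma_w^2]$ with step

$$
q'=\sigma_b^2+\frac{\sigma_w^2}{c}\sum_{i=1}^ch(\sqrt q\,g_i)^2,\qquad g\sim\mathcal N(0,I_c).\tag{6}
$$

Let $\zeta^1,\zeta^2,\dots$ be independent standard complex Gaussian vectors, with $\mathbb E|\zeta_i^j|^2=1$, independent of $g$. Define

$$
Y_j=\frac12\log\Bigl(\frac{\sigma_w^2}{c}\sum_{i=1}^ch'(\sqrt q\,g_i)^2|\zeta_i^j|^2\Bigr),\qquad G(q)=\mathbb EY_j,\qquad \Lambda=\langle G\rangle,\tag{7}
$$

where $\langle\cdot\rangle$ is the stationary average of the chain.

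**Lemma 1.**

*(a) The stationary law is unique. For Lipschitz $F$, the series $\chi_F(q)=\sum_{t\ge0}(\mathbb E_qF(q_t)-\langle F\rangle)$ converges geometrically to a Lipschitz function, and $\chi_F(q)-\mathbb E\chi_F(q')=F(q)-\langle F\rangle$.*

*(b) $\Lambda$ is locally Lipschitz in $\sigma$ and decreases in $\sigma_b$ with slope locally bounded away from zero. Hence, near a zero, $|\Lambda|$ is comparable to the distance from the curve $\Lambda=0$.*

*(c) For every $c\ge1$, $\Lambda$ takes both signs.*

*Proof.* Since $0\le zh(z)h'(z)\le h(z)^2$,

$$
0\le\frac{\partial\log q'}{\partial\log q}\le\frac{\sigma_w^2}{\sigma_w^2+\sigma_b^2}<1.\tag{8}
$$

This uniform contraction gives (a). It also represents the stationary $q$ as a limit of backward iterates [13], Lipschitz in $\sigma$. Raising $\sigma_b^2$ raises this limit by at least the same amount. As $G$ is $C^1$ with $G'<0$, (b) follows.

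For (c), note that $|\zeta^1|^2$ is the average of two independent copies of $|g|^2$. By strict concavity we can choose $\sigma_w$ with $\mathbb E\log(\sigma_w^2|g|^2/c)<0<G(0)$. Then $\mathbb E(\sigma_w^2|g|^2/c)^\theta<1$ for small $\theta>0$. The bound $q'\le\sigma_b^2+q\sigma_w^2|g|^2/c$ gives $\langle q^\theta\rangle=O(\sigma_b^{2\theta})$, so $\Lambda\to G(0)>0$ as $\sigma_b\to0$. On the other hand, $\Lambda\to-\infty$ as $\sigma_b\to\infty$. ∎

With $\chi=\chi_G$, the variables

$$
\mu_j=Y_j-\Lambda+\chi(q')-\chi(q),\qquad j=1,2,\tag{9}
$$

are centered given $q$. Let $\Gamma(q)$ be their covariance matrix, which is Lipschitz in $q$, and put

$$
\Gamma=\langle\Gamma(q)\rangle,\qquad r=\Gamma_{12}/\Gamma_{11}.\tag{10}
$$

So $r$ is the limiting correlation coefficient of the sums of $Y_1$ and $Y_2$ over many layers. Given $q$ and $g$, the two variables in (9) are independent, identically distributed and nondegenerate. Hence $0\le r<1$. The proof of Lemma 1 also shows that $\Gamma$ is continuous in $\sigma$.

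### B. The phase boundary

**Theorem 2.** *Let $h=\tanh$ with tied biases, $c,d\ge1$, and $k\ge3$ odd.*

*(i) If $\Lambda<0$, then $\xi_\|<\infty$, and so $\rho^*=0$.*

*(ii) If $\Lambda>0$, then $\rho^*\gtrsim\Lambda$.*

*(iii) If $\Lambda=0$, then $\xi_\|=\infty$. Near such a point, $\xi_\|\gtrsim\Lambda^{-2}$.*

*Parts (i) and (iii) also hold if the supremum in (2) is replaced by an average over two independent inputs on $\mathbb Z^d$ with i.i.d. nondegenerate entries.*

To see where $\Lambda$ comes from, linearize (1) about the uniform signal. A plane wave $ve^{ip\cdot x}$ is multiplied by

$$
M_t(p)=\operatorname{diag}\bigl(h'(\bar z^{(t)})\bigr)\,\hat A^{(t)}(p),\qquad \hat A(p)=\sum_{j\in\mathcal K}A_je^{ip\cdot j}.
$$

Corresponding entries of $\hat A(p)$ and $\hat A(p')$ have mean product $\frac{\sigma_w^2}{c}\varphi(p+p')$, where $\varphi(p)=k^{-d}\sum_{j\in\mathcal K}e^{ip\cdot j}$. Consider the wave vectors

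$$
p_j=(2\pi j/k,0,\dots,0),\qquad 1\le j\le(k-1)/2.
$$

The matrices $\hat A(p_j)$ have circular complex Gaussian entries and are independent of one another and of $\bar z$. The logarithmic amplitude of wave $p_j$ therefore has increments distributed as $Y_j$. Appendix A shows that no other wave grows faster.

The wave $p=0$, whose growth rate is the Lyapunov exponent of the perceptron, grows strictly more slowly. For linear networks this is the known gap between real and complex Gaussian products [14]. At finite $c$, the convolutional network thus leaves the ordered phase while the corresponding perceptron is still linearly stable.

### C. Critical exponents

Fix a point $\sigma_c$ with $\Lambda=0$. With $r$ evaluated there, put $\varkappa=\sqrt{(1+r)/(1-r)}$ and

$$
\alpha=\begin{cases}1,&k=3,\\[2pt] 1+\dfrac{\arctan(1/\varkappa)}{\arctan(\varkappa/3)},&k=5.\end{cases}\tag{11}
$$

For $k=5$, $\alpha$ decreases with $r$ and equals 2 at $r=1/2$.

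**Theorem 3.** *Let $h=\tanh$ with tied biases, $d=1$, $c\ge2$ and $k\in\{3,5\}$. The critical exponents of (2) at $\sigma_c$ are*

$$
\beta=\max(2-\alpha,0),\qquad \nu_\|=\max(2,\alpha).\tag{12}
$$

*Precisely, for every $\epsilon>0$ there is a neighborhood of $\sigma_c$ in which*

$$
(l^{-1/2}+\Lambda)^{\beta+\epsilon}\lesssim\rho^{(l)}\lesssim(l^{-1/2}+\Lambda)^{\beta-\epsilon}\qquad(\Lambda\ge0,\ l\ge1),\tag{13}
$$

$$
|\Lambda|^{-\nu_\|+\epsilon}\lesssim\xi_\|\lesssim|\Lambda|^{-\nu_\|-\epsilon}\qquad(\Lambda<0).\tag{14}
$$

*If $k=5$ and $r<1/2$, the transition is discontinuous: $\rho^*\gtrsim1$ for $\Lambda\ge0$ near $\sigma_c$. This last statement holds in every dimension.*

Both regimes occur in one architecture.

**Proposition 4.** *There is $r_0<1/2$ such that, for all sufficiently large $c$, $r$ takes every value in $[r_0,0.65]$ on the curve $\Lambda=0$. For $d=1$, $k=5$ and such $c$, the exponent $\beta$ therefore takes every value in $[0,0.3]$, and the transition is discontinuous on part of the curve.*

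The following picture guides the proof. For $k=3$ there is one marginal wave, and its logarithmic amplitude is a random walk below a saturation barrier. This gives the exponents found in Ref. [11] for a logistic equation with temporal noise.

For $k=5$ there are two marginal waves, with amplitudes $e^{-y_1}$ and $e^{-y_2}$. Each is the second harmonic of the other, because $2p_1=p_2$ and $2p_2\equiv-p_1$. The curvature of the activation therefore enforces $y_2\le2y_1$ and $y_1\le2y_2$, up to lower-order terms. The pair $(y_1,y_2)$ behaves like a Brownian motion with correlation $r$, obliquely reflected in this wedge.

Formula (11) is the parameter of Varadhan and Williams [15] for that motion. An excursion from near the vertex reaches distance $R$ with probability of order $R^{-\alpha}$, and takes about $R^2$ layers to do so. When $\alpha>2$, the mean duration is finite even at criticality, which explains the jump.

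Appendices B–D prove Theorem 3 directly for the network, without assuming this picture. Appendix E proves Proposition 4.

## V. DISCUSSION

For one-dimensional tanh networks with tied biases, the order parameter (2) has no single set of critical exponents. Changing the filter width from 3 to 5 changes them. At width 5 with many channels, so does moving along the edge of chaos. Tamai *et al.* emphasized that nonuniversal amplitudes distinguish the points of that curve [4]. Here a nonuniversal number, $r$, decides whether a critical network loses all distinctions between inputs as a power of the depth or retains some forever.

Parameter-dependent onset exponents are known for instabilities driven by noise with specially chosen temporal correlations [16]. In the present case the layers are independent, and the cause is a resonance between two waves selected by the filter.

Three questions remain open. For untied biases we have only $\nu_\|\ge2$. For tied biases, matching bounds on the exponents are missing when $d\ge2$ or $k\ge7$, where more waves are marginal. Finally, for random inputs we have located the divergence of $\xi_\|$ and all our upper bounds apply, but the sharp lower bounds in Theorem 3 use periodic inputs.

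## APPENDIX A: LINEARIZATION AND THE ORDERED PHASE

Fix a uniform input and put

$$
\tilde f^{(t)}=f^{(t)}-\bar f^{(t)},\qquad \Delta_t=\sup_{f^{(0)}}\|\tilde f^{(t)}\|,\qquad B_t=\sum_j|A_j^{(t)}|.
$$

Then

$$
\bar\rho^{(t)}\le\mathbb E\Delta_t^2,\qquad \Delta_t\le2\sqrt c\,\min(1,B_t).\tag{A1}
$$

Let $\mathcal M_{s,t}$ be the convolution operator with symbol $M_{s,t}(p)=M_t(p)\cdots M_{s+1}(p)$. The estimates below are uniform in $\bar f^{(0)}$, so they also apply conditionally from any stopping time.

For a unit vector $v_0\in\mathbb C^c$, let $v_t$ be the normalization of $M_{0,t}(p)v_0$, and let $Y_t(p)=\log|M_t(p)v_{t-1}|$. Given $\mathcal F_{t-1}$, with $q=q_{t-1}$,

$$
Y_t(p)=\frac12\log\Bigl(\frac{\sigma_w^2}{c}\sum_ih'(\sqrt q\,g_i)^2|u_i|^2\Bigr).
$$

Here $(g_i,u_i)$ are i.i.d. centered Gaussian pairs in $\mathbb R\times\mathbb C$, with $\mathbb Eg_i^2=\mathbb E|u_i|^2=1$ and

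$$
\gamma_t:=\mathbb E[g_iu_i]=\frac{\sigma_w\varphi(p)}{\sqrt{cq}}\,\bar f^{(t-1)}\cdot v_{t-1},\qquad|\gamma_t|^2\le1-\frac{\sigma_b^2}{q}.\tag{A2}
$$

Since $e^{-2|z|}\le h'(z)\le1$, the variable $Y_t(p)$ has exponential tails given $\mathcal F_{t-1}$.

**Lemma 2.** *We have $\mathbb E[Y_t(p)\mid\mathcal F_{t-1}]\le G(q_{t-1})$. If $c\ge2$, the bound improves to $G(q_{t-1})-C^{-1}|\gamma_t|^2$.*

*Proof.* Write $u_i=\gamma g_i+w_i$ with $w_i$ independent of $g_i$. One index at a time, replace $u_i$ by $\gamma g_i'+w_i$, where $g_i'$ is an independent copy of $g_i$. Let $S$ be the sum of the other terms, and put $s=h'(\sqrt qg_i)^2$ and $s'=h'(\sqrt qg_i')^2$. Symmetrizing in $g_i,g_i'$, the expected logarithm of the sum changes by

$$
\mathbb E\,\mathbf 1_{|g_i|<|g_i'|}\bigl[\Phi(|\gamma g_i'+w_i|^2)-\Phi(|\gamma g_i+w_i|^2)\bigr],\qquad\Phi(y)=\log\frac{S+sy}{S+s'y}.\tag{A3}
$$

This vanishes if $c=1$. Otherwise $S>0$, and

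$$
\Phi(y)=\int_0^\infty(1-e^{-\tau y})\,\frac{e^{-\tau S/s}-e^{-\tau S/s'}}{\tau}\,d\tau.
$$

The weight is positive because $s>s'$. Viewing $w_i$ as a vector in $\mathbb R^2$ with covariance $\Sigma\le I$,

$$
\mathbb E_we^{-\tau|\gamma g+w|^2}=\det(I+2\tau\Sigma)^{-1/2}\exp\bigl(-\tau g^2\gamma^\top(I+2\tau\Sigma)^{-1}\gamma\bigr).
$$

This is nonincreasing in $|g|$, so (A3) is nonnegative. Restricting to $|g_i|\le1$, $2\le|g_i'|\le3$, $1\le\tau\le2$ and $C^{-1}\le S\le C$ shows that (A3) is $\gtrsim|\gamma|^2$.

After all replacements, $|u_i|^2=\lambda X_i^2+(1-\lambda)X_i'^2$ for some $\lambda\in[0,1]$, with independent standard normals that are independent of $g$. The expected logarithm is concave in $\lambda$ and symmetric about $1/2$. Its value at $1/2$ gives $G(q)$. ∎

For $p=0$ and real $v_0$ we have $\lambda=1$. Strict concavity then gives the gap mentioned in Sect. IV B.

**Lemma 3.** *There is $\theta_0\in(0,1]$ such that, for $0<\theta\le\theta_0$ and $T\ge1$,*

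$$
\mathbb E\|\mathcal M_{0,T}\|^\theta\le CT^Ce^{T(\theta\Lambda+C\theta^2)}.\tag{A4}
$$

*Let $Z$ be the maximum of $T$, $4\sqrt c$, and all $B_t$ and $\|\mathcal M_{s,t}\|$ with $s\le t\le T$. Then*

$$
\mathbb EZ^\theta\le CT^Ce^{T(\theta\Lambda+C\theta^2)_+},\tag{A5}
$$

$$
\|\tilde f^{(t)}-\mathcal M_{0,t}\tilde f^{(0)}\|\le Z^{13}\|\tilde f^{(0)}\|^2\qquad(t\le T).\tag{A6}
$$

*Proof.* By Lemma 2, $Y_t(p)-\Lambda+\chi(q_t)-\chi(q_{t-1})$ has nonpositive conditional mean. It also has exponential tails, so $\mathbb E|M_{0,T}(p)v_0|^\theta\le Ce^{T(\theta\Lambda+C\theta^2)}$.

The kernel of $\mathcal M_{0,T}$ lies in a cube of side $kT$. Discrete Fourier inversion bounds $\|\mathcal M_{0,T}\|$ by $(kT)^d$ times the maximum of $|M_{0,T}(p)|$ over a grid of $(kT)^d$ points. Summing over the grid and over basis vectors gives (A4). Summing over $s,t$ gives (A5).

Let $\varepsilon=\|\tilde f^{(0)}\|$. The Taylor remainder in layer $s$ is at most $\frac12Z^2\|\tilde f^{(s-1)}\|^2$. If $2Z^5\varepsilon\le1$, induction with Duhamel's formula gives $\|\tilde f^{(s)}\|\le2Z\varepsilon$ and bounds the left side of (A6) by $2Z^6\varepsilon^2\le Z\varepsilon$. Otherwise the left side is at most $2\sqrt c(1+Z)\le Z^2\le4Z^{12}\varepsilon^2$. ∎

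**Lemma 4.** *Let $\Lambda<0$ and $\ell=\log(2+|\Lambda|^{-1})$. There is $R_\Lambda\lesssim\ell/|\Lambda|$ with the following property. If, from any state, the expected wait until $\Delta_t<e^{-R_\Lambda}$ is at most $T_*$, then $\xi_\|\lesssim T_*+\ell/\Lambda^2$.*

*Proof.* Take $\theta=|\Lambda|/C_1$ and $T=\lceil C_2\ell/\Lambda^2\rceil$, with $C_1$ and then $C_2$ large. Lemma 3, used with exponents $\theta$ and $13\theta$, gives

$$
\mathbb E[\Delta_{s+t}^\theta\mid\mathcal F_s]\le\tfrac18\Delta_s^\theta+K\Delta_s^{2\theta}\qquad(T\le t\le2T),
$$

where $K=CT^C\ge1$. Put $w_s=\min(1,8K\Delta_s^\theta)$ and $R_\Lambda=\theta^{-1}\log 8K$.

Then $\mathbb E[w_{s+t}\mid\mathcal F_s]$ is at most $w_s/4$ if $w_s<1$, and at most $w_s$ always. Both bounds extend to all $t\ge T$, by splitting $t$ into pieces of length between $T$ and $2T$.

Let $L=T+\lceil2T_*\rceil$. If $w_s=1$, then with probability at least $1/2$ we reach $w<1$ by time $s+L-T$. In either case, therefore, $\mathbb E[w_{s+L}\mid\mathcal F_s]\le\frac34w_s$. Since $\Delta_s^2\lesssim w_s$ and $\bar\rho$ is monotone, $\xi_\|\lesssim L$. ∎

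*Proof of Theorem 2(i).* By (A1), one layer with small enough weights makes $\Delta_t<e^{-R_\Lambda}$. Such a layer has positive probability, so $T_*<\infty$. ∎

*Proof of Theorem 2(iii) for random inputs.* Let $\Lambda=0$, $\bar f^{(0)}=0$ and $\varepsilon=\exp(-l^{3/4})$. With probability at least $\varepsilon^C$,

$$
|b^{(1)}|\le1,\qquad\sum_j|A_j^{(1)}-\varepsilon\delta_{j0}I|\le\varepsilon/2.
$$

On this event the singular values of $M_1(p_1)$ are $\asymp\varepsilon$. Applying (A6) from layer 1 gives $\tilde f^{(l)}=\mathcal M_{0,l}f^{(0)}+O(Z^{13}\varepsilon^2)$.

By (A5) and (9), with conditional probability tending to one, $Z\le\exp(l^{2/3})$ and $|M_{1,l}(p_1)|\ge\exp(-l^{2/3})$. By Cauchy–Schwarz, the mean square over inputs of $\mathcal M_{0,l}(f_1^{(0)}-f_2^{(0)})(0)$ is $\gtrsim l^{-d}|M_{0,l}(p_1)|^2$. This dominates the squared remainder.

The order parameter is thus at least $\exp(-Cl^{3/4})$, so $\xi_\|=\infty$. Finally, (5) with $\sigma'$ a nearest critical point, together with Lemma 1(b), gives $\xi_\|\gtrsim\Lambda^{-2}$. ∎

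## APPENDIX B: TEST FUNCTIONS

We use powers of the harmonic function of Ref. [15], as is done for reflected random walks in Ref. [17]. For $y\in(0,\infty)^2$ put

$$
m=\min_jy_j,\qquad\mathcal L=\tfrac12\sum_{i,j}\Gamma_{ij}\partial_i\partial_j,\qquad\mathcal W_\lambda=\{\max_jy_j\le\lambda m\}.
$$

**Lemma 5.** *Let $\alpha$ be given by (11) with $k=5$, and let $a>0$, $a\ne\alpha$. There is a function $V\asymp m^a$, homogeneous of degree $a$ and nondecreasing in each coordinate, with the following properties for $\sigma$ near $\sigma_c$.*

*(i) If $a<\alpha$, there is $\lambda'>2$ such that on $\mathcal W_{\lambda'}$ the function $V$ is smooth, $\partial_jV\asymp m^{a-1}$ and $\mathcal LV\le-C^{-1}m^{a-2}$.*

*(ii) If $a>\alpha$, then $V$ is smooth, $|\nabla^nV|\lesssim m^{a-n}$ and $\mathcal LV\ge C^{-1}m^{a-2}$. Moreover, for some $\lambda'\in(1,2)$,*

$$
V(y)=V\bigl(\min(y_1,\lambda'm),\min(y_2,\lambda'm)\bigr).\tag{B1}
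$$

*Proof.* Work first at $\sigma_c$. In the coordinate $\omega=y_1+y_2+i\varkappa(y_2-y_1)$, the operator $\mathcal L$ is a positive multiple of the Laplacian. The wedge $\mathcal W_\lambda$ becomes $|\arg\omega|\le\phi_\lambda$, where $\phi_\lambda=\arctan\bigl(\varkappa\frac{\lambda-1}{\lambda+1}\bigr)$. Put

$$
\alpha_\lambda=1+\frac{\arctan(1/\varkappa)}{\phi_\lambda},\qquad H=\operatorname{Re}\omega^{\alpha_\lambda}\quad\text{on }\mathcal W_\lambda.
$$

The exponent $\alpha_\lambda$ decreases continuously with $\lambda$, and $\alpha_2=\alpha$.

The derivative $\partial_2H$ has the sign of $\cos(\arctan\varkappa+(\alpha_\lambda-1)\arg\omega)$. It is positive except on the edge $y_2=\lambda y_1$, where it vanishes. The symmetric statement holds for $\partial_1H$, and Euler's identity gives $H>0$.

Extend $H$ by the rule (B1), with $\lambda$ in place of $\lambda'$. The extension is monotone and $C^1$, and it equals a positive constant times $m^{\alpha_\lambda}$ outside the wedge. Hence $|\nabla H|\asymp m^{\alpha_\lambda-1}$, and almost everywhere $|\nabla^2H|\lesssim m^{\alpha_\lambda-2}$ and $\mathcal LH\ge0$. For $P=a/\alpha_\lambda$,

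$$
\mathcal LH^P=PH^{P-1}\mathcal LH+\tfrac12P(P-1)H^{P-2}\,\nabla H^\top\Gamma\,\nabla H.
$$

For (i), choose $2<\lambda'<\lambda$ with $\alpha_\lambda>a$, and take $V=H^P$.

For (ii), choose $\lambda<\lambda'<2$ with $\alpha_\lambda<a$, so that $\mathcal LH^P\gtrsim m^{a-2}$. Let $V$ be the average of $H^P(e^sy_1,e^{-s}y_2)$ against a smooth density supported on $|s|\le\eta$. By homogeneity this average is smooth. The averaging changes the lower bound on $\mathcal LV$ by $O(\eta m^{a-2})$, and (B1) holds when $\lambda e^{2\eta}\le\lambda'$. So a small $\eta$ works.

The strict inequalities persist near $\sigma_c$ by continuity of $\Gamma$. ∎

There is also a *one-mode version*, in which $y=m$ is a scalar, $\alpha=1$, $\mathcal L=\frac12\Gamma_{11}\partial^2$ and $V=y^a$. Its conclusions are immediate and hold for every $\sigma$.

## APPENDIX C: LOWER BOUNDS

Take a nonconstant input that depends only on $x_1$ modulo $k$. All later signals have the same form. Let $\hat f_0$ be the mean of the current signal and $\hat f_j$ its Fourier coefficient at $p_j$. Put

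$$
q=\sigma_b^2+\sigma_w^2|\hat f_0|^2/c,\qquad\varepsilon_j=|\hat f_j|,\qquad\varepsilon=\max_{j\ge1}\varepsilon_j.
$$

Comparing the input with its translates gives $\rho^{(t)}\gtrsim\mathbb E\,\varepsilon(t)^2$. By Sect. IV B, the next preactivation has the law of

$$
z(x)=\sqrt q\,g+\frac{2\sigma_w}{\sqrt c}\sum_j\varepsilon_j\operatorname{Re}(\zeta^je^{ip_j\cdot x}).
$$

Thus $(q,(\varepsilon_j))$ is a Markov chain. A superscript $+$ denotes its next value.

The variable $\log(\varepsilon^+/\varepsilon)$ has exponential tails in every state. Indeed, the oscillation of $z$ is $\asymp\max_j\varepsilon_j|\zeta^j|$, and $h$ multiplies it by a factor between $e^{-2\|z\|}$ and 1.

Let $Q=(1+\sum_j|\zeta^j|)^3$ and $L_j=\frac{\sigma_w}{\sqrt c}h'(\sqrt qg)\zeta^j$, with products taken componentwise. Then $\log|L_j|=Y_j$, and Taylor expansion gives

$$
q^+=q'+O(\varepsilon^2Q),\qquad\hat f_j^+=\varepsilon_jL_j+O(\varepsilon^2Q).\tag{C1}
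$$

For $k=5$, the next order is

$$
\hat f_j^+=\varepsilon_jL_j+\varepsilon_{3-j}^2F_j+O\bigl((\varepsilon_1\varepsilon_2+\varepsilon^3)Q\bigr),\tag{C2}
$$

where $F_1=\frac{\sigma_w^2}{2c}h''(\sqrt qg)\,(\overline{\zeta^2})^2$ and $F_2=\frac{\sigma_w^2}{2c}h''(\sqrt qg)\,(\zeta^1)^2$.

We use two sets of coordinates.

- In the one-mode version, available for every odd $k$, put $y=C_0-\log\varepsilon-\chi(q)$.
- In the two-mode version, for $k=5$ and $\sigma$ near $\sigma_c$, put $y_j=C_0-\log\tilde\varepsilon_j-\chi(q)$. Here $\tilde\varepsilon_j=\max(\varepsilon_j,\delta\varepsilon^2)$, and the constant $\delta\le c^{-1/2}$ is chosen below.

Take $C_0$ so that $m\ge1$. In both versions $m=\log(1/\varepsilon)+O(1)$ and $\max_jy_j\le2m+C$.

**Lemma 6.** *In either version, let $0<a<\alpha$. There are a constant $m_*$ and a function $U\asymp m^a$ of the state such that $\mathbb EU^+\le C$ for $m<m_*$, while for $m\ge m_*$,*

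$$
\mathbb EU^+-U\le-C^{-1}(m^{a-2}+\Lambda_+m^{a-1})+C\Lambda_-m^{a-1}.\tag{C3}
$$

*Proof.* Consider the two-mode version. By (C2),

$$
\hat f_j^+/\tilde\varepsilon_j=t_jL_j+t_j'F_j+O(\varepsilon Q),
$$

where $t_j=\varepsilon_j/\tilde\varepsilon_j\le1$ and $t_j'=\varepsilon_{3-j}^2/\tilde\varepsilon_j\le1/\delta$. At least one of these two bounds is an equality. Define

$$
\Pi_j=\log|t_jL_j+t_j'F_j|-\log|L_j|.
$$

This variable has exponential tails. For the lower tail of the first logarithm, keep one component and condition on all variables but one. A standard complex Gaussian, and also its square, falls in any disk of radius $\eta$ with probability $O(\eta)$. In addition, $\log|h'|$ and $\log|h''|$ evaluated at $\sqrt qg_1$ have exponential tails.

Rotating the phase of $\zeta^j$ preserves the joint law and leaves $F_j$ fixed. The logarithm of the norm is subharmonic on complex lines, so averaging over this phase gives

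$$
\mathbb E\Pi_j\ge\mathbb E\log\max\bigl(t_j,\ t_j'|F_j|/|L_j|\bigr).
$$

Choose $\delta$ so that the right side is at least 1 when $t_j'=1/\delta$. When $t_j=1$, the right side is nonnegative, and it is bounded away from zero if $t_j'$ is. Also $\Pi_j\to0$ in $L^2$ as $t_j'\to0$, uniformly in $q$. Consequently, for every $\eta>0$,

$$
\mathbb E\Pi_j\ge0,\qquad(\mathbb E\Pi_j^2)^{1/2}\le\eta+C_\eta\mathbb E\Pi_j.\tag{C4}
$$

With overwhelming probability in $m$, the variables $\log Q$, $|Y_j|$ and $|\Pi_j|$ are at most $\sqrt m$. Since $\varepsilon_j^+\le\tilde\varepsilon_j^+\lesssim Q^2\tilde\varepsilon_j$, on this event

$$
y_j^+\le y_j-\Lambda-\mu_j-\Pi_j+O(e^{-m/2}),\qquad|y^+-y|\lesssim\sqrt m.\tag{C5}
$$

In the one-mode version, apply (C1) to an index with $\varepsilon_j=\varepsilon$. This gives (C5) with $\Pi=0$.

Take $V$ from Lemma 5(i). Let $X(q)$ be the function supplied by Lemma 1(a) for $F=\Gamma(\cdot)$, entry by entry, and put

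$$
U=V(y)+\tfrac12\operatorname{tr}\bigl(X(q)\nabla^2V(y)\bigr).
$$

Omit the second term when $m$ is below a large constant, so that $U\asymp m^a$ everywhere.

Use monotonicity of $V$, (C5) and a second-order Taylor expansion. The exceptional event is negligible by the tails of $\log(\varepsilon^+/\varepsilon)$. The second-order term contains $\frac12\operatorname{tr}(\Gamma(q)\nabla^2V)$, and the expected increment of the trace term in $U$ is $\frac12\operatorname{tr}((\Gamma-\Gamma(q))\nabla^2V)+O(m^{a-5/2})$. We obtain

$$
\begin{aligned}
\mathbb EU^+-U\le{}&\mathcal LV-\sum_j(\Lambda+\mathbb E\Pi_j)\,\partial_jV\\
&+Cm^{a-2}\Bigl(|\Lambda|+\sum_j(\mathbb E\Pi_j^2)^{1/2}\Bigr)+o(m^{a-2}).
\end{aligned}
$$

Now apply (C4) with $\eta$ small, and then take $m_*$ large. Since $\partial_jV\asymp m^{a-1}$, this proves (C3). The bound for $m<m_*$ follows from the tails of $\log(\varepsilon^+/\varepsilon)$. ∎

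Enlarge $m_*$ so that the initial state has $m<m_*$, and put

$$
N_l=\sum_{t<l}\mathbb P(m_t<m_*),\qquad\text{so that}\quad1\le N_l\lesssim\sum_{t<l}\rho^{(t)}.
$$

**The case $\Lambda\ge0$.** Summing (C3) gives

$$
\max_{t\le l}\mathbb Em_t^a+\sum_{t<l}\mathbb E\bigl[m_t^{a-2}+\Lambda m_t^{a-1}\bigr]\lesssim N_l.\tag{C6}
$$

If $a<2$, Jensen's inequality gives $\mathbb Em_t^{a-2}\gtrsim N_l^{(a-2)/a}$. Substituting in (C6),

$$
\sum_{t<l}\rho^{(t)}\gtrsim l^{a/2}\qquad(0<a<\min(\alpha,2)).\tag{C7}
$$

In particular $\xi_\|=\infty$ at $\Lambda=0$. With (5), this proves Theorem 2(iii) for the order parameter (2).

If $1\le a\le2$, then $m^{a-2}+\Lambda m^{a-1}\ge\Lambda^{2-a}$, with the convention $0^0=1$. For $k=5$, (C6) therefore gives

$$
\rho^*\gtrsim\Lambda^{2-a}\qquad(1\le a\le2,\ a<\alpha).\tag{C8}
$$

When $r<1/2$ we may take $a=2$. Together with Theorem 2(i), this proves the discontinuity in every dimension.

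In the one-mode version, (C5) also gives $\mathbb Ey^+-y\le-\Lambda+O(m^{-2})$. Adding (C3) with $a=1/2$, we see that $y+U$ has drift at most $-\Lambda$ for large $m$. After enlarging $m_*$, summation gives $\Lambda l\lesssim N_l$. This proves Theorem 2(ii).

**The case $\Lambda<0$.** Put $R=1/(C_1|\Lambda|)$ with $C_1$ large. By (C3), $U$ has uniformly negative drift on $m_*\le m\le R$, so the chain leaves this region almost surely. By optional stopping, from any state with $m<m_*$ the chain exceeds $R$ before returning with probability at most $CR^{-a}$.

It therefore returns at least $N$ times with probability at least $(1-CR^{-a})^N$. The $N$-th return occurs at time $N$ or later, so $\sum_{t\ge N}\rho^{(t)}\gtrsim(1-CR^{-a})^N$. Near $\sigma_c$ this gives

$$
\xi_\|\gtrsim|\Lambda|^{-a}\qquad(0<a<\alpha).
$$

Combined with Theorem 2(iii), this is the lower bound in (14).

## APPENDIX D: UPPER BOUNDS ON THE INFINITE LATTICE

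Throughout this Appendix, $d=1$, $c\ge2$ and $k\in\{3,5\}$. We use two classical inequalities.

- *Videnskii* [18]: on a closed arc $J$ of positive length, a trigonometric polynomial $P$ of degree $N\ge1$ satisfies $\sup_J|P'|\le C_JN^2\sup_J|P|$.
- *Burkholder* [19]: for $n\ge2$, a martingale $D_T$ starting at zero, with increments $\delta D_t$, satisfies $\mathbb E|D_T|^n\le C_n\bigl[\mathbb E\bigl(\sum_t\mathbb E[\delta D_t^2\mid\mathcal F_{t-1}]\bigr)^{n/2}+\sum_t\mathbb E|\delta D_t|^n\bigr]$.

Follow each wave $p_j$ from the basis vector $\mathbf e_1$, and let $S_T^j$ be the sum of its increments (9). Writing $S_T$ for the vector of these sums, we have

$$
\log|M_{0,T}(p_j)\mathbf e_1|=\Lambda T+S_T^j+O(1),
$$

$$
\mathbb ES_T=0,\qquad\mathbb ES_TS_T^\top=T\Gamma+O(1),\qquad\mathbb E|S_T|^3\lesssim T^{3/2}.\tag{D1}
$$

The next lemma shows that a whole band of waves exceeds its marginal wave by much less than $\sqrt T$.

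**Lemma 7.** *Let $\Psi$ be a scalar Fourier multiplier whose symbol is smooth, even, and zero near every zero of $\varphi$ other than $\pm p_j$. There is $\iota\in(0,1/10)$ such that, with overwhelming probability in $T$,*

$$
\log\|\Psi\mathcal M_{0,T}\|\le\Lambda T+S_T^j+T^{1/2-\iota}.
$$

*Proof.* Cover the support of the symbol by a symmetric finite union $J$ of closed arcs avoiding the other zeros. The $\ell^1$ norm of a kernel is controlled by the $C^1$ norm of its symbol. Videnskii's inequality therefore bounds $\|\Psi\mathcal M_{0,T}\|$ by $CT^2$ times the maximum of $|M_{0,T}(p)|$ on a grid of $O(T^2)$ points of $J$.

By a union bound and complex conjugation, it suffices to treat one $p\in J\cap[0,\pi]$ and one basis vector $v_0$, uniformly in $p$. Put $\eta=|p-p_j|$. The zeros of $\varphi$ are simple, so $|\varphi(p)|\gtrsim\eta$.

Let $v_t$ and $v_t'$ be the directions for $p$ and $p_j$, with $v_0'=\mathbf e_1$. Lemma 2 gives

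$$
\sum_{t\le T}\bigl(Y_t(p)-Y_t(p_j)\bigr)\le D_T-C^{-1}\sum_{t\le T}|\gamma_t|^2,\tag{D2}
$$

where $D_T$ is the martingale part of the left side. Its increments have exponential tails.

*Suppose $\eta\ge T^{-1/8}$.* Given $\mathcal F_{t-1}$, the quantity $\bar f^{(t)}\cdot v_t$ is a nonzero multiple of $\sum_i(hh')(\sqrt qg_i)u_i$. By (A2), this sum is a nonconstant Gaussian given $g$, so it is almost surely nonzero. The possible laws of $(g,u)$ and values of $q$ form a compact family. Hence $\mathbb E[|\gamma_{t+1}|^2\mid\mathcal F_{t-1}]\gtrsim\eta^2$.

Azuma's inequality gives $\sum_t|\gamma_t|^2\gtrsim T^{3/4}$ with overwhelming probability. Likewise $D_T\le T^{2/3}$ by Burkholder's inequality. So (D2) is negative.

*Suppose $\eta<T^{-1/8}$.* Let $\vartheta(v,v')=|v\wedge v'|/(|v||v'|)$, which is a metric on complex projective space, and put $\vartheta_t=\vartheta(v_t,v_t')$. We use the standard idea of projective contraction [20].

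The conditional law of $M=M_t(p_j)$ is invariant under right multiplication by unitary matrices. Therefore

$$
\log\frac{\vartheta(Mv,Mv')}{\vartheta(v,v')}=\log\frac{|Mv\wedge Mv'|}{|v\wedge v'|}-\log|Mv|-\log|Mv'|
$$

has mean $\mathbb E\log\vartheta(M\mathbf e_1,M\mathbf e_2)\le-C^{-1}$ for all independent unit vectors $v,v'$. It also has exponential tails. In addition, $\vartheta(M_t(p)v,Mv)\le C\eta B_t/|Mv|$. For a small fixed $\theta>0$, the triangle inequality now gives

$$
\mathbb E[\vartheta_t^\theta\mid\mathcal F_{t-1}]\le(1-C^{-1})\vartheta_{t-1}^\theta+C\eta^\theta.
$$

Summing and using Azuma's inequality, $\sum_{t<T}\vartheta_t^\theta\lesssim T^{1-\theta/8}$ with overwhelming probability.

Phases can be chosen so that $|v_{t-1}-v_{t-1}'|\le2\vartheta_{t-1}$. Then

$$
|Y_t(p)-Y_t(p_j)|\le CB_t(\eta+\vartheta_{t-1})\,e^{\max(|Y_t(p)|,|Y_t(p_j)|)}.
$$

Apply this bound to a factor $|Y_t(p)-Y_t(p_j)|^\theta$ of the squared difference and use Hölder's inequality. The result is $\mathbb E[\delta D_t^2\mid\mathcal F_{t-1}]\lesssim(\eta+\vartheta_{t-1})^\theta$.

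Burkholder's inequality gives $(\mathbb E|D_T|^n)^{1/n}\le C_nT^{1/2-\theta/16}$ for every $n\ge4$. The lemma follows with $\iota=\theta/20$. ∎

For $k=5$, choose smooth even multipliers with $\Psi_1+\Psi_2=I$, where the symbol of $\Psi_j$ vanishes near $\pm p_{3-j}$. Choose $\Psi_j'$ as in Lemma 7 with $\Psi_j'\Psi_j=\Psi_j$. For $k=3$, take $\Psi_1=\Psi_1'=I$ and use the one-mode version. Now define

$$
y_j(t)=C_0-\log\sup_{f^{(0)}}\|\Psi_j\tilde f^{(t)}\|\ge1,
$$

so that $m_t=\log(1/\Delta_t)+O(1)$.

Fix $a>\alpha$ and take $V$ from Lemma 5(ii). For large $R$ put $V_R=R^a\Theta(V/R^a)$. Here $\Theta$ is smooth, nondecreasing and eventually constant, and it equals the identity on an interval long enough that $V_R=V$ for $m\le R$. With $\bar m=\min(m,R)$,

$$
|\nabla^nV_R|\lesssim\bar m^{a-n},\qquad\mathcal LV_R\ge C^{-1}\bar m^{a-2}-CR^{a-2}\mathbf 1_{m>R}.\tag{D3}
$$

Let $U=\max(V_R,U_0)$ for a large constant $U_0$. Divide the layers into successive blocks. A block has length $T=1$ if $V_R<U_0$ at its start, and $T=\lceil\bar m^{2-\iota}\rceil$ otherwise.

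**Lemma 8.** *Let $\sigma$ be near $\sigma_c$. If $U_0$, $C_1$ and $R$ are large and $\Lambda\le1/(C_1R)$, then a block starting at time $s$ satisfies*

$$
\mathbb E[U_{s+T}-U_s\mid\mathcal F_s]\ge T\bigl(C^{-1}\bar m^{a-2}-CR^{a-2}\mathbf 1_{m>R}\bigr).\tag{D4}
$$

*Moreover, $\mathbb E[\Delta_t^2\mid\mathcal F_s]\lesssim\bar m^{a-2}$ throughout the block.*

*Proof.* If $V_R<U_0$, then $m$ is bounded and $U$ cannot decrease. By (A1), it increases by at least 1 with probability bounded below. This settles the short blocks.

For a long block, $\bar m$ is large and $\Lambda_+\sqrt T\le1$. Apply (A5) with $\theta=T^{-1/2}$, and apply Burkholder's inequality to $S_T$. With overwhelming probability in $\bar m$,

$$
\log Z+|S_T|\le\bar m^{1-\iota/4},
$$

and the conclusion of Lemma 7 holds for each $\Psi_j'$. On this event (A6) gives $\Delta_t\le e^{-m/2}$ throughout the block, which proves the last assertion. It also gives

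$$
\Psi_j\tilde f^{(s+T)}=\Psi_j'\mathcal M_{s,s+T}\Psi_j\tilde f^{(s)}+O(Z^{13}\Delta_s^2).
$$

Put $E=\Lambda_+T+T^{1/2-\iota}+\log2$ and $\tilde y_j=y_j(s)-S_T^j-E$. Since $\tilde y=y(s)+o(\bar m)$ and $\lambda'<2$,

$$
y_j(s+T)\ge\min\bigl(\tilde y_j,\ 2m-o(\bar m)\bigr)\ge\min\bigl(\tilde y_j,\ \lambda'\min_i\tilde y_i\bigr).
$$

By monotonicity and (B1), $V_R(y(s+T))\ge V_R(\tilde y)$. The nonlinear terms have thus dropped out.

Expand $V_R(\tilde y)$ to second order, using (D1) and (D3). On the exceptional event use $V_R\ge0$. Since $(2-\iota)(\frac12+\iota)>1$, we have $E\le(C_1^{-1}+o(1))T/\bar m$. Therefore

$$
\mathbb E[V_R(y(s+T))\mid\mathcal F_s]-V_R(y(s))\ge T\mathcal LV_R-\bigl(CC_1^{-1}+o(1)\bigr)T\bar m^{a-2}.
$$

As $U\ge V_R$, with equality at time $s$, (D3) gives (D4). ∎

*Completion of the proof of Theorem 3.* Three bounds remain.

**Upper bound in (14).** Let $\Lambda<0$ and $a>\max(\alpha,2)$. While $m\le R$, the drift of $U$ per layer is $\gtrsim1$, and $U\lesssim R^a$ always. Hence the expected wait until $m>R$ is $\lesssim R^a$ from any state. Take $R=R_\Lambda+C$, apply Lemma 4, and let $a$ approach $\max(\alpha,2)$.

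**Upper bound in (13).** This is trivial if $\alpha\ge2$. Otherwise take $\alpha<a<2$ and $R=\min(\sqrt l,1/(C_1\Lambda))$. We may assume that $R$ is large. The blocks starting before layer $l$ have total length at most $3l$. Summing Lemma 8 over them gives

$$
l\bar\rho^{(l)}\le\sum_{t<l}\mathbb E\Delta_t^2\lesssim\mathbb E\sum_{\text{blocks}}T\bar m^{a-2}\lesssim R^a+lR^{a-2}.
$$

Since $R^2\le l$,

$$
\bar\rho^{(l)}\lesssim(l^{-1/2}+\Lambda)^{2-a}.\tag{D5}
$$

**Lower bound in (13).** If $\alpha>2$, use (C8) with $a=2$. Suppose $\alpha\le2$. For $l\ge\Lambda^{-2}$, use $\rho^{(l)}\ge\rho^*$, together with Theorem 2(ii) when $k=3$ and (C8) when $k=5$.

For $l<\Lambda^{-2}$, choose $a<\alpha<a'<2$, or $a<a'=2$ if $\alpha=2$. By (D5), or trivially when $a'=2$, we have $\sum_{t<l}\rho^{(t)}\lesssim l^{a'/2}$. Take $L=\lceil C_2l^{a'/a}\rceil$ with $C_2$ large. Monotonicity and (C7) give

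$$
L\rho^{(l)}\ge\sum_{l\le t<L}\rho^{(t)}\gtrsim L^{a/2}.
$$

Choosing $a$ and $a'$ close to $\alpha$ completes the proof. ∎

## APPENDIX E: THE CORRELATION COEFFICIENT FOR MANY CHANNELS

We prove Proposition 4. Below, $h$ and its derivatives inside an expectation are evaluated at a centered Gaussian of variance $q$.

Let $c\to\infty$, with $\sigma$ in a compact set. By the law of large numbers, the map (6) and its derivative converge to those of $q\mapsto\sigma_b^2+\sigma_w^2\mathbb Eh^2$. The contraction (8) is uniform in $c$, so the stationary law concentrates at the fixed point $q^*$.

The inequality of arithmetic and geometric means bounds each fixed negative moment of $c^{-1}\sum_ih'(\sqrt qg_i)^2|\zeta_i^j|^2$ for large $c$. It follows that $G$ and $G'$ converge to $G_\infty=\frac12\log(\sigma_w^2\mathbb Eh'^2)$ and its derivative. In particular $\Lambda\to G_\infty(q^*)$. All these limits are locally uniform.

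The limiting phase boundary is parametrized by $q=q^*>0$:

$$
\sigma_w^2=1/\mathbb Eh'^2,\qquad\sigma_b^2=q-\mathbb Eh^2/\mathbb Eh'^2.
$$

Here $\sigma_w$ increases with $q$, and $\sigma_b^2>0$ by the strict Gaussian Poincaré inequality. Both $\Lambda$ and its limit decrease strictly with $\sigma_b$. Every compact arc of this curve is therefore a uniform limit of continuous arcs of $\{\Lambda=0\}$.

Differentiate the series for $\chi$ term by term, which (8) justifies uniformly in $c$. As $c\to\infty$ and $q\to q^*$,

$$
\chi'(q)\to\frac{G_\infty'(q^*)}{1-\sigma_w^2\,\partial_q\mathbb Eh^2}.
$$

Now linearize (9) in its empirical means. On the limiting boundary, using $\partial_q\mathbb Eh^2=\mathbb Eh'^2+\mathbb Ehh''$, the variable $2\sqrt c\,(\mathbb Eh'^2)\mu_j$ equals, up to $o(1)$ in $L^2$, the centered version of

$$
\frac1{\sqrt c}\sum_i\Bigl[h'(\sqrt qg_i)^2|\zeta_i^j|^2-\Omega\,h(\sqrt qg_i)^2\Bigr],\qquad\Omega=\frac{\partial_q\mathbb Eh'^2}{\mathbb Ehh''}.
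$$

Since $\operatorname{Var}|\zeta_i^j|^2=1$, we obtain, uniformly on compact arcs,

$$
\frac r{1-r}=\frac{\Gamma_{12}}{\Gamma_{11}-\Gamma_{12}}\longrightarrow\frac{\operatorname{Var}(h'^2-\Omega h^2)}{\mathbb Eh'^4}.\tag{E1}
$$

As $q\to0$, we have $\Omega\sim1/q$, and the right side tends to $\operatorname{Var}(g_1^2)=2$. The limiting $r$ therefore tends to $2/3$.

As $q\to\infty$, the quantities $\mathbb Eh'^n$ for $1\le n\le4$ and $-\mathbb Ehh''$ are all $\asymp q^{-1/2}$, while $\partial_q\mathbb Eh'^2=O(q^{-3/2})$. Thus $\Omega=O(1/q)$. Using $h^2=1-h'$,

$$
\operatorname{Var}(h'^2-\Omega h^2)=\mathbb Eh'^4-(\mathbb Eh'^2)^2+O(q^{-3/2})<\mathbb Eh'^4
$$

for large $q$. The limiting $r$ is then below $1/2$.

Choose a compact arc on which the limiting $r$ runs from above $0.65$ to below some $r_0<1/2$. For large $c$, continuity of $r$ on the approximating arc gives every value in between. Finally, (11) and (12) give $\beta=0$ at $r=1/2$ and $\beta>0.3$ at $r=0.65$. ∎
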